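\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\swo}{\mathsf{SWO}}
\newcommand{\poisson}{\mathsf{Poisson}}
\newcommand{\Binom}{\mathsf{Binom}}
\newcommand{\osel}{\mathsf{select}}
\newcommand{\osplit}{\mathsf{split}}
\newcommand{\omatch}{\mathsf{match}}
\newcommand{\tmpl}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Optimal Oblivious Sampling without Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a trusted processor can draw random samples from a dataset while hiding them from an observer of its memory accesses. Sasy and Ohrimenko obtain $k=n/m$ samples of size $m$ from $n$ records with $O(cn)$ accesses and private memory $O(n^{1/c})$. We show that private memory $O(k^{1/c})$ is enough: for every private memory size $M$ above a constant, our algorithm makes $O(n(1+\log_M k))$ accesses. Its access pattern is fixed, and its samples are exactly independent and uniform. We prove a matching lower bound for algorithms that treat records as indivisible, even if they copy records and are only computationally secure. Both bounds extend to any number of samples of unequal sizes, to block transfers, and to Poisson sampling without truncation.
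\end{abstract}

\section{Introduction}

A differentially private query becomes more private when it is run on a random sample of the data~\cite{balle}. Private model training depends on this effect~\cite{abadi}, which is lost if the adversary knows the sample. That is a real concern when the computation runs in a trusted execution environment (TEE). The TEE has little private memory, so the dataset is kept in encrypted external memory, and the host sees which addresses are requested. A sampler for this setting has three goals:
\begin{itemize}
\item the samples should have the distribution assumed by the privacy analysis;
\item the sequence of addresses should be independent of the samples;
\item the number of accesses should be small, even with little private memory.
\end{itemize}

\paragraph{Sampling with shuffles}
Sasy and Ohrimenko~\cite{so} posed this problem and gave algorithms for sampling without replacement ($\swo$) and for Poisson sampling. Their main result produces one epoch, that is, $k=n/m$ samples of size $m$, with $O(cn)$ accesses and private memory $O(n^{1/c})$. It shuffles the dataset obliviously, replicates elements in a scan, and shuffles again. The samples are described by $k$ pseudorandom permutations, which the scan evaluates $\Theta(nk)$ times. The Poisson version returns only as many samples as fit into $n$ slots. Later tools reduce the computation to near-linear~\cite{masque,tv}, but their overhead still grows with $\log n$.

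\paragraph{Sampling with splits}
A shuffle hides which of $n$ positions an element moves to. A sampler only has to hide which of $k$ samples it joins. The difficulty in exploiting this gap is that the samples overlap and have prescribed sizes, while the private memory may not hold even one counter per sample. We use the fact that one uniform set of size $2a$ can be turned into two \emph{independent} uniform sets of size $a$ without returning to the dataset. Repeating this step gives a binary tree of depth about $\log k$. We then show how to descend $\Theta(\log M)$ levels of the tree with a constant number of accesses per element and no probability of failure.

\begin{table}[t]
\small\centering
\caption{Drawing $k=n/m\ge2$ $\swo$ samples of size $m$, with one element per access. The lower bound is for indivisible elements.}
\label{tbl}
\begin{tabular}{r||c|c|c|c}
 & Accesses & Private memory & Time & Samples\\ \hline\hline
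Sasy and Ohrimenko~\cite{so} & $O(cn)$ & $O(n^{1/c})$ & $O(nk+cn)$ & pseudorandom\\
Offline ORAM~\cite{tv}, given indices & $O(n\log n)$ & $O(1)$ & $O(n\log n)$ & exact\\ \hline
Theorem~\ref{thm:swo} & $O(cn)$ & $O(k^{1/c})$ & $O(n\log k)$ & exact\\
Theorem~\ref{thm:swo} & $O(n\log k)$ & $O(1)$ & $O(n\log k)$ & exact\\
Theorem~\ref{thm:lb} & $\Omega(n(1+\log_M k))$ & $M$ & any & either
\end{tabular}
\end{table}

\paragraph{Contributions}
\textbf{(i)} We determine, up to a constant factor, the number of accesses needed for oblivious $\swo$ sampling of indivisible elements, for any number of samples and with block transfers (Theorems~\ref{thm:swo} and~\ref{thm:lb}). Table~\ref{tbl} shows the case studied in~\cite{so}.
\textbf{(ii)} Our algorithm is exact and has a fixed access pattern. It uses no pseudorandom permutations and works with constant private memory.
\textbf{(iii)} We obtain the same optimal cost for an unbounded stream of Poisson samples with hidden sizes, none of which is truncated or discarded (Theorem~\ref{thm:poi}).
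\textbf{(iv)} We show that the cost of an epoch is forced by privacy amplification itself, whatever the distribution of the batches (Theorem~\ref{thm:amp}).

The saving in accesses over~\cite{so} is more than a constant factor when $k$ and $M$ are both $n^{o(1)}$. For instance, with a fixed sampling rate and constant memory the cost is linear. When $k$ or $M$ is polynomial in $n$, our lower bound shows that the access count of~\cite{so} was already optimal. Our results are asymptotic, and the constants in the upper bounds are large.

\section{Notation and Background}

The dataset $\cd$ has $n$ elements, which we identify with their keys in $[n]=\{1,\dots,n\}$. Logarithms are binary unless a base is shown.

\textbf{Memory model.}
A \emph{slot} holds one element or a dummy, together with $O(1)$ words of $\Theta(\log n)$ bits. External memory consists of blocks of $B$ slots, and an \emph{access} reads or overwrites one block~\cite{av}. The case $B=1$ is the model of~\cite{so}. Private memory has $M=bB\le n$ slots, where the integer $b$ is at least a sufficiently large absolute constant. Running time counts word operations, moves of elements, and draws of a uniform integer from a given range. Such draws can be made from random bits by rejection, without any accesses.

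\textbf{Obliviousness.}
Blocks are freshly encrypted whenever they are written, and we regard their contents as hidden. As in~\cite{so}, the adversary sees the \emph{trace}: the sequence of addresses and types of the accesses, without timing. An algorithm has a \emph{fixed trace} if its trace is determined by the public parameters. A fixed trace reveals nothing about the data or the samples.

\textbf{Sampling methods.}
A sample is a set. An $\swo$ sample of size $m$ is a uniform $m$-subset of $[n]$. A $\poisson$ sample of rate $\gamma$ contains each element independently with probability $\gamma$; equivalently, it is a uniform subset of size $\Binom(n,\gamma)$. Different samples are independent. For sample sizes $m_1,\dots,m_k$ we write $N=\sum_i m_i$ and
\[
\Phi=\frac nB+\sum_{i:\,m_i>0}\frac{m_i}{B}\Bigl(1+\log_b\frac{n}{m_i}\Bigr).
\]
For $k=n/m$ samples of size $m$ this is $\Theta\bigl(\frac nB(1+\log_{M/B}k)\bigr)$.

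\textbf{Labelling with quotas.}
Suppose that $s$ items are to receive $K\ge 2$ labels, each a prescribed number of times. Visit the items in turn, choose a label with probability proportional to its remaining quota, and decrease that quota. This gives a uniform arrangement of the labels, using $O(K)$ private words and $O(\log K)$ time per item.

\textbf{Compaction.}
To \emph{compact} an array is to permute it so that its marked items come first. Asharov \emph{et al.}~\cite[Theorem~5.1]{optorama} give a deterministic algorithm with a fixed trace that compacts $s$ items with $O(s)$ word operations and moves of items, using constant private memory. It inspects only the marks. With blocks, compaction takes $O(\lceil s/B\rceil)$ accesses and $O(B)$ private slots (\cite{tv}; see also Appendix~\ref{app:match}). We write $\osel(U,m)$ for marking a uniform $m$-subset of an array $U$ with quotas, compacting, and returning the marked elements.

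\section{Independent Samples via Splitting}
\label{sec:split}

We first describe the random process, ignoring memory accesses. Let $U\subseteq[n]$ have size $2a$. To \emph{split $U$ with overlap $X$}, partition it uniformly at random into four parts of sizes $X$, $a-X$, $a-X$, $X$, labelled \emph{both}, \emph{left}, \emph{right}, \emph{neither}. The left child consists of the parts \emph{both} and \emph{left}. The right child consists of \emph{both} and \emph{right}.

A \emph{tied} split has $X=0$, so the children partition $U$. In a \emph{free} split, $X$ is distributed as the size of the intersection of $[a]$ with a uniform $a$-subset of $[n]$. It can be drawn with $O(1)$ words and in $O(a)$ time by simulating $a$ draws from an urn.

\begin{lemma}\label{lem:two}
If $U$ is a uniform $2a$-subset of $[n]$, the children of a free split are independent uniform $a$-subsets of $[n]$.
\end{lemma}
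\begin{proof}
The law of the pair of children is invariant under permutations of $[n]$. These permutations act transitively on the pairs of $a$-subsets with a given intersection size. An invariant law is therefore determined by the law of the intersection size. Here that size is $X$, which has the same law as for two independent uniform subsets.
\end{proof}

\paragraph{The tree process}
Let $R=u2^H\le n$. Halve the interval $[0,R)$ repeatedly to get a binary tree of depth $H$. Its nodes are intervals, and its leaves have length $u$. A \emph{layout} is a family of disjoint nodes $I_1,I_2,\dots$. Call a node \emph{tied} if it is contained in some $I_i$, and \emph{free} otherwise. Give the root a uniform $R$-subset of $[n]$. Going down the tree, split the set $U_v$ of each internal node $v$ according to its type, with fresh randomness.

\begin{lemma}\label{lem:tree}
The sets $U_{I_i}$ are independent uniform subsets of $[n]$ of sizes $|I_i|$. The sets of the descendants of $I_i$ at any one depth partition $U_{I_i}$.
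\end{lemma}
\begin{proof}
Start with the family consisting of the root. While some member properly contains an $I_i$, replace it by its children. Such a member is free, so by Lemma~\ref{lem:two} the sets of the family remain independent and uniform. At the end the family contains every $I_i$. The second claim holds because all splits inside $I_i$ are tied.
\end{proof}

\section{Oblivious Sampling Algorithms}

\subsection{Oblivious sampling without replacement ($\swo$)}
\label{sec:swo}

\begin{theorem}\label{thm:swo}
Let $m_1,\dots,m_k\in[B,n]$ be public integers. There is an algorithm with a fixed trace that outputs independent uniform subsets of $\cd$ of these sizes using $O(\Phi)$ accesses. It uses $O(n)$ slots of external working space and runs in time $O((n+N)\log(2n/\min_i m_i))$.
\end{theorem}

One level of the tree process is easy to run obliviously: label the elements with quotas and perform one compaction for each child. This already gives an epoch in $O(n\log k)$ accesses with constant memory. To benefit from a larger memory we must run many levels at once. An element may then have many copies, and both their number and their destinations must be hidden.

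\paragraph{Preliminaries}
We replace oblivious shuffling by the following primitive, which is constructed in Appendix~\ref{app:match}.

\begin{lemma}\label{lem:match}
Let $K\ge2$, and let $s\ge K-1$ be a multiple of $B$. Let $U$ be an array of $s$ items, each with one of $K$ colours, and let $\tau$ be an array containing the same multiset of colours. There is a deterministic algorithm $\omatch(U,\tau)$ with a fixed trace that permutes $U$ so that its sequence of colours is $\tau$. The permutation depends only on the two colour sequences. The algorithm uses $O(s/B)$ accesses, $O(s\log K)$ time, $O(s)$ external slots and $K^{O(1)}B$ private slots.
\end{lemma}

Consider a node with a set of size $s$ and its $d=2^h$ descendants $h$ levels below, numbered $1,\dots,d$. The \emph{pattern} of an element is the set of those descendants that contain it. Each $j\in[d]$ lies in exactly $s/d$ patterns, so the sizes of the $s$ patterns sum to $s$.

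The patterns can be generated one at a time. Draw the overlap of each of the $d-1$ splits, and keep its four quotas in private memory. Then pass $s$ placeholders down the subtree in turn, labelling each placeholder at every internal node that it reaches. This takes $O(d)$ words and $O(sh)$ time, and does not touch the data.

\begin{algorithm}[t]
\caption{$\osplit(U,h)$: runs $h$ levels of the tree process on an array $U$ of length $s$, where $d=2^h$ and $dB$ divides $s$.}
\label{alg:split}
\begin{algorithmic}[1]
\STATE Generate patterns $P_1,\dots,P_s$ for placeholders. For each nonempty pattern $\{j_1,\dots,j_r\}$, append $(r,j_1),(0,j_2),\dots,(0,j_r)$ to an array $\tmpl$. Let $c_r$ count the patterns of size $r$, for $0\le r\le d$.\label{l:tmpl}
\STATE Colour the elements of $U$ with $0,\dots,d$, using the quotas $c_0,\dots,c_d$.\label{l:col}
\STATE $U\leftarrow\omatch(U,\text{first components of }\tmpl)$\label{l:m1}
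\FOR{$l=1,\dots,s$}
\STATE $(r,j)\leftarrow\tmpl[l]$; read $U[l]$; if $r>0$ then $e\leftarrow U[l]$
\STATE $U[l]\leftarrow e$, with colour $j$
\ENDFOR
\STATE Return $\omatch(U,\tau)$, where $\tau$ lists $s/d$ copies of each of $1,\dots,d$ in order.
\end{algorithmic}
\end{algorithm}

\paragraph{Description}
Algorithm~\ref{alg:split} writes the patterns into a template $\tmpl$ of length $s$. The template has $c_r$ entries with first component $r$. This is also true for $r=0$, because there are as many entries as patterns. The loop copies an element over the $r-1$ elements that follow it, as in the replication scan of~\cite{so}. There, a full shuffle makes the scan unbiased. Here it is enough to choose at random how many copies each element gets, and to move it to a template position asking for that many.

Algorithm~\ref{alg:swo} assembles these calls. A sample with $m_i>n/4$ is obtained directly as $\osel(\cd,m_i)$, at cost $O(m_i/B)$, so assume that all $m_i\le n/4$. Let $u=B\lceil\min_i m_i/B\rceil$, and let $R=u2^H$ be the largest number of this form that is at most $n$. Let $w_i$ be the least number $u2^j\ge m_i$ with $j\ge0$. Then $w_i\le2m_i\le R$.

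Place intervals $I_1,I_2,\dots$ on $[0,\infty)$ from left to right. The interval $I_i$ has length $w_i$ and starts at the first available multiple of $w_i$, so the gap before it is shorter than $w_i$. Cut the line into \emph{rounds} of length $R$. Each round has its own tree, and the intervals in the round form a layout. Finally, let $h$ be the largest integer for which $\osplit(\cdot,h)$ fits in private memory. Lemma~\ref{lem:match} gives $h\ge1$ and $h=\Theta(\log b)$.

\begin{algorithm}[t]
\caption{Oblivious $\mathsf{samples}_\swo(\cd,m_1,\dots,m_k)$.}
\label{alg:swo}
\begin{algorithmic}[1]
\FOR{each round that contains some $I_i$}
\STATE Write a table with one entry per leaf, giving the gap or the pair $(I_i,m_i)$ that covers it.
\STATE $Y\leftarrow\osel(\cd,R)$
\FOR{$t=0,h,2h,\dots$ with $t<H$}
\FOR{each node $v$ of depth $t$ that properly contains some $I_i$}\label{l:prune}
\STATE $Y[v]\leftarrow\osplit(Y[v],\min\{h,H-t\})$
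\ENDFOR
\ENDFOR
\STATE For each $I_i$ in the round, output $S_i\leftarrow\osel(Y[I_i],m_i)$.\label{l:out}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The table entry of the first leaf of a node determines whether the node is tied. It also determines whether the node properly contains some $I_i$, since this happens exactly when it lies within no single interval or gap (counting the space after $I_k$ as a gap). A call to $\osplit$ therefore learns the types of all its nodes by reading $d\le s/B$ entries at fixed positions.

\paragraph{Example}
Take $d=2$, $U=(e_1,e_2,e_3,e_4)$ and overlap $1$. If the patterns are $\{2\},\emptyset,\{1,2\},\{1\}$, then $\tmpl=((1,2),(2,1),(0,2),(1,1))$. Suppose that Line~\ref{l:col} gives the colours $0,1,1,2$. Line~\ref{l:m1} may then return $(e_2,e_4,e_1,e_3)$. The loop writes $e_2,e_4,e_4,e_3$ with colours $2,1,2,1$, and the children are $\{e_3,e_4\}$ and $\{e_2,e_4\}$.

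\paragraph{Correctness}
For every order of its input, $\osplit$ returns sets distributed as in the tree process (Lemma~\ref{lem:sim} in Appendix~\ref{app:swo}). Each call uses fresh randomness, so the same is true of all the calls jointly. If $I_i$ is the root, then $Y[I_i]$ holds $U_{I_i}$ from the start. Otherwise, the last call that touches $Y[I_i]$ leaves there the set of $I_i$ or the sets of its descendants at one depth. By Lemma~\ref{lem:tree}, the arrays $Y[I_i]$ hold independent uniform $w_i$-subsets. Different rounds are independent. A uniform $m_i$-subset of a uniform $w_i$-subset is uniform, so the output has the required law.

\paragraph{Security and performance}
Line~\ref{l:tmpl} of Algorithm~\ref{alg:split} writes exactly $s/B$ consecutive blocks. Its other steps are scans and calls to $\omatch$. Hence $\osplit$ has a fixed trace of $O(s/B)$ accesses, \emph{whatever the types of the nodes}, and takes $O(sh)$ time. The calls made by Algorithm~\ref{alg:swo} depend only on public parameters, so its trace is fixed too.

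There are at most $1+4N/R$ rounds, and $R>n/2$. Outside $\osplit$, a round makes $O(n/B)$ accesses. The nodes passed to $\osplit$ have total length $O(B\Phi)$ by Lemma~\ref{lem:cost} in Appendix~\ref{app:swo}. This gives $O(\Phi)$ accesses. A round takes $O(R(1+H))$ time, with $2^H\le n/\min_i m_i$, and all rounds reuse the same space. Theorem~\ref{thm:swo} follows.

\paragraph{Observations}
The order of the elements within an output sample is not claimed to be random. This is enough for queries that depend on the sample as a set, such as a sum of clipped gradients. A sample that fits in private memory can be shuffled there when it is loaded, with no further accesses.

\subsection{Oblivious Poisson sampling}
\label{sec:poi}

For Poisson sampling the sizes must be secret as well. Since the trace of $\osplit$ does not reveal which nodes are tied, we can hide the entire layout.

\begin{theorem}\label{thm:poi}
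Let $B/n\le\gamma\le1$. There is an algorithm with a fixed trace that outputs an unbounded sequence of independent $\poisson$ samples of rate $\gamma$, stored consecutively and padded with dummies. It works in rounds of $O\bigl(\frac nB(1+\log_b\frac1\gamma)\bigr)$ accesses. For every $k$, the first $k$ samples are complete after $\lceil52k\gamma\rceil+4$ rounds, except with probability $2^{-n}$.
\end{theorem}

Let $u=B\lceil\gamma n/B\rceil\le2\gamma n$. Let $R=u2^H$, with $H\ge0$, be the least number of this form that is at least $n$, so that $R\le2n$. Add $R-n$ dummies to $\cd$, and run the tree process with this padded set in place of $[n]$. The root holds the whole padded set.

Draw independent secret sizes $z_i\sim\Binom(R,\gamma)$, and define $w_i$ and $I_i$ from them as before. The sizes are drawn in private memory while the table is being written. If an interval falls into the next round, its size is kept for that round. We change Algorithm~\ref{alg:swo} in two further places. Line~\ref{l:prune} now visits \emph{every} node of depth $t$. Line~\ref{l:out} becomes one scan that outputs all $R$ slots. It keeps a uniform $z_i$-subset of each $Y[I_i]$ using quotas, turns everything else into dummies, and records the ends of the intervals in encrypted tags. The analysis is in Appendix~\ref{app:poi}.

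As in~\cite{so}, the query that consumes the stream must not reveal the sample boundaries. Ours occur only at multiples of $u$, so one real or dummy update after every $u$ slots suffices.

\section{Lower Bounds}
\label{sec:lb}

In this section elements are \emph{indivisible}: an algorithm may move, copy and discard them, but may not inspect or combine their values. Private memory holds at most $M$ elements and starts with none. Computation and private storage of all other information are free. Each element starts in one publicly known input block. Output blocks are separate from input blocks; each is written once and belongs to one sample.

The \emph{view} of an execution consists of the trace, the sizes $m_i=|S_i|$, and the assignment of output blocks to samples. In the \emph{real} experiment a test receives the view and $S_1,\dots,S_k$. In the \emph{ideal} experiment it receives the same view and fresh independent uniform subsets of sizes $m_1,\dots,m_k$. We call a sampler \emph{weakly oblivious} if no test running in time polynomial in $n$, $k$ and the length of the trace distinguishes these experiments with advantage above $1/10$. This allows pseudorandom samples and leaked sizes, and it covers our algorithms and those of~\cite{so}. The proof uses just two explicit tests.

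\begin{theorem}\label{thm:lb}
Let $T$ be the number of accesses of a weakly oblivious sampler. With probability at least $1/2$, either all samples are empty or $T\ge\Phi/220$. In particular, $\swo$ sampling requires $\Omega(\Phi)$ expected accesses, and drawing $k\ge1/\gamma$ $\poisson$ samples of rate $\gamma\ge1/n$ requires $\Omega\bigl(\frac{k\gamma n}{B}(1+\log_b\frac1\gamma)\bigr)$.
\end{theorem}

Counting the outputs compatible with a trace would not prove this, since pseudorandom samples have little entropy. Distances from inputs to outputs do not suffice either, since copies of an element share parts of their routes. We show instead that a short trace leaves evidence on walks of logarithmic length, which a test can enumerate.

\paragraph{The phase graph}
Cut the trace into $p=\lceil T/b\rceil$ \emph{phases} of at most $b$ accesses. Join consecutive phases by an edge. Also join two phases if they access a common block and no phase between them accesses it. Every degree is at most $2b+2$. Let $\rho(x)$ be the first phase that accesses the input block of $x$, if there is one. The graph and $\rho$ are determined by the trace. Let $V_x$ be the set of phases during which $x$ is at some moment in private memory.

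\begin{lemma}\label{lem:graph}
We have $\sum_x|V_x|\le2TB+2n$. Every nonempty $V_x$ is connected and contains $\rho(x)$.
\end{lemma}
\begin{proof}
A phase sees at most $M+bB=2M$ elements, and $2Mp\le2TB+2M\le2TB+2n$.

Take $\varphi\in V_x$ and the first moment of $\varphi$ at which $x$ is in private memory. If $x$ was left there by the previous phase, that phase is a neighbour in $V_x$. Otherwise $x$ has just been read from a block. If the block was accessed before, then its latest previous access read or wrote $x$. That access lies in an earlier phase, which is adjacent to $\varphi$ and belongs to $V_x$. If the block was not accessed before, then $\varphi=\rho(x)$. Following earlier neighbours within $V_x$ thus leads to $\rho(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{First test.} Accept if some sample contains an element whose input block is never accessed. This never happens in the real experiment. If $TB\le n/2$ and $N>0$, it happens in the ideal experiment with probability at least $1/2$. Therefore
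\begin{equation}\label{eq:scan}
\Pr[TB\le n/2\text{ and }N>0]\le1/5.
\end{equation}

\emph{Walks.} Put $A=3b+2$. A \emph{walk} starts at a phase. Each step either follows an edge or \emph{names} a nonempty sample that owns an output block written in the current phase. No sample may be named twice. At most $A^\ell$ walks of length $\ell$ start at any phase. The \emph{weight} of a walk is the sum of $\log_A(n/m_i)$ over the samples it names. A walk \emph{fits} $x$ if all these samples contain $x$. Given the view, a walk of weight $w$ fits $x$ in the ideal experiment with probability exactly $A^{-w}$.

\emph{Second test.} Reject if the trace is empty. Otherwise let $L$ be the least integer with $A^L\ge20np$. Let $Z_x$ be the maximum of
\[
\text{weight}-2\cdot\text{length}
\]
over the walks of length at most $L$ that start at $\rho(x)$ and fit $x$. The empty walk shows that $Z_x\ge0$. Set $Z_x=0$ if $\rho(x)$ is undefined. Accept if
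\begin{itemize}
\item[(a)] some walk of length at most $L$ and weight above $2L$ fits some element, or
\item[(b)] $\sum_xZ_x>10n$.
\end{itemize}
There are at most $2pA^L\le40np^2A$ walks to examine. After exponentiation to base $A$, all comparisons are between rationals of polynomial length. So the test runs in polynomial time.

In the ideal experiment, (a) has probability at most $n\cdot2pA^L\cdot A^{-2L}\le1/10$. Also, for $z\ge0$,
\[
\Pr[Z_x>z]\le\sum_{\ell\ge0}A^\ell A^{-2\ell-z}\le\tfrac54A^{-z}.
\]
Hence $\E Z_x\le5/(4\ln A)<1$, and (b) has probability at most $1/10$ by Markov's inequality. Weak obliviousness now implies that the test rejects in the real experiment with probability at least $7/10$.

\emph{Executions that the test rejects.} For each element $x$ that occurs in a sample, traverse a spanning tree of $V_x$ from $\rho(x)$. Name each sample containing $x$ once, in a phase where $x$ is written to it. This is a walk that fits $x$; call its length $\ell_x$. Since $N\le TB$, Lemma~\ref{lem:graph} gives
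\[
\sum_x\ell_x\le2\sum_x|V_x|+N\le5TB+4n.
\]
The weights of these walks sum to $W=\sum_{i:\,m_i>0}m_i\log_A(n/m_i)$. If $\ell_x\le L$, the walk of $x$ has weight at most $2\ell_x+Z_x$. If $\ell_x>L$, cut it into at most $2\ell_x/L$ walks of length at most $L$. Each fits $x$, and (a) fails, so their total weight is at most $4\ell_x$. As (b) also fails,
\[
W\le4\sum_x\ell_x+10n\le20TB+26n.
\]

By~\eqref{eq:scan}, with probability at least $1/2$ this inequality holds and, in addition, $N=0$ or $n<2TB$. In the latter case $W\le72TB$. Since $A\le b^3$, we get $B\Phi\le n+N+3W\le219\,TB$. The claim for $\swo$ is immediate, and the claim for $\poisson$ is derived in Appendix~\ref{app:poi}.
\end{proof}

\paragraph{The cost of amplification}
One might hope to get the privacy benefit of sampling more cheaply from some other batch distribution, or from a trace that leaks a little. Give each element a value in $\{0,1\}$, and release the sum of each batch plus independent noise $\mathcal N(0,\sigma^2)$, where $\sigma\ge1$. Recall that $(\eps,\delta)$-differential privacy requires $q_1\le e^\eps q_0+\delta$ whenever $q_0,q_1$ are the probabilities of an event on two datasets that differ in one value. This implies $q_1-q_0\le\eps+\delta$.

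\begin{theorem}\label{thm:amp}
Suppose that an algorithm makes at most $T$ accesses and outputs batches whose union has expected size at least $n/2$. If its view and the noisy sums are jointly $(\eps,\delta)$-differentially private, then $\eps+\delta\ge b^{-36TB/n}/(12\sigma)$.
\end{theorem}
\begin{proof}
The assumption on the union gives $TB\ge n/2$, so $\sum_x|V_x|\le6TB$. With $\ell=24TB/n$, at most $n/4$ elements have $|V_x|>\ell$. Hence there is an element $x$ that, with probability at least $1/4$, lies in a batch and has $|V_x|\le\ell$. Let $Q$ be the set of batches with an output block written in a phase at distance at most $\ell-1$ from $\rho(x)$, and let $Q=\emptyset$ if $\rho(x)$ is undefined. Then $Q$ is determined by the view and $|Q|\le A^\ell$. By Lemma~\ref{lem:graph}, $x$ lies in a batch of $Q$ with probability at least $1/4$.

Compare the all-zero dataset with the one in which only $x$ has value $1$. The view and the batches have the same law on both. Consider the event that the noisy sums of the batches in $Q$ have a positive total. Changing the value of $x$ never lowers this total, and it raises the total by at least $1$ when $x$ lies in a batch of $Q$. The noise in the total has standard deviation at most $\sigma A^{\ell/2}$. A standard Gaussian has mass at least $t/3$ on $[0,t]$ for $t\le1$. So the probability of the event grows by at least $1/(12\sigma A^{\ell/2})$. Now use $A\le b^3$.
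\end{proof}

An epoch of $k$ hidden samples reduces the privacy loss by a factor of order $\sqrt k$, up to logarithmic terms~\cite{abadi,so}. By Theorem~\ref{thm:amp} and $TB\ge n/2$, achieving $\eps+\delta\le k^{-\alpha}/\sigma$ for any constant $\alpha>0$ already takes $\Omega\bigl(\frac nB(1+\log_bk)\bigr)$ accesses. This is what Theorem~\ref{thm:swo} spends on exact sampling.

\section{Related work}

The closest work is that of Sasy and Ohrimenko~\cite{so}, from which we take the problem and the replication scan. Luo \emph{et al.}~\cite{masque} generate $n/m$ samples at total cost $\tilde O(n)$ in secure multi-party computation. Shi~\cite{shi} draws one sample obliviously from a stream. Halevi and Kushilevitz~\cite{hk} design lighter oblivious RAMs (ORAMs) for clients that need only random elements. Thie{\ss}en and Vahrenhold~\cite{tv} give a perfectly secure offline ORAM with logarithmic overhead. Hu, Qiao and Tao~\cite{hqt} prove upper and lower bounds for non-oblivious sampling in external memory, where the cost comes from block transfers alone. Truncating Poisson batches and accounting for the effect on privacy is an alternative to Theorem~\ref{thm:poi}~\cite{chua,fmt}.

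Oblivious sorting with $K$ distinct keys takes $O(n\log K)$ time~\cite{lsx,optorama,ls}. This can group elements that already carry sample identifiers, but it does not create the identifiers or the copies. Our matching primitive follows the plan of Pippenger~\cite{pip} and of Lin and Shi~\cite{ls}: place most items correctly, then extract and repair the rest. Sorting groups and dealing them out cyclically goes back to columnsort~\cite{leighton}, and was recently used for oblivious communication in~\cite{dwy}. Routing by random labels in place of a full shuffle, and running compaction backwards, appear in the ORAM constructions of~\cite{panorama,optorama}.

The lower bound of Goldreich and Ostrovsky~\cite{go} is a counting argument for indivisible items and statistical security. Larsen and Nielsen~\cite{ln} and Hub\'a\v{c}ek \emph{et al.}~\cite{hkks} handle computational security, the latter by efficient tests on an access graph similar to ours. Their proofs use online reads and writes at chosen addresses, which a sampler does not offer. Dividing a trace into phases is standard in I/O lower bounds~\cite{hongkung}. We make no claim about algorithms that encode several elements together. Unrestricted lower bounds for offline ORAM would imply circuit lower bounds~\cite{bn}, and coding has recently been used to speed up external-memory sorting~\cite{lll}.

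\appendix

\section{Details of Oblivious $\swo$ Sampling (\S\ref{sec:swo})}
\label{app:swo}

\begin{lemma}\label{lem:sim}
Fix an array $U$ of distinct elements and the types of the nodes. The $d$ consecutive parts of $\osplit(U,h)$, viewed as sets, have the joint law given by $h$ levels of the tree process started from $U$.
\end{lemma}
\begin{proof}
An element of colour $0$ is overwritten, so it receives the empty pattern. An element of colour $r>0$ is moved to the first template entry of a pattern of size $r$, and is copied to exactly the parts in that pattern. We must show that this assignment of patterns to elements has the law of $(P_1,\dots,P_s)$.

The two have the same multiset $\mathcal P$ of patterns, so condition on $\mathcal P$. The tree process treats all elements symmetrically. Hence $(P_1,\dots,P_s)$ is a uniform arrangement of $\mathcal P$. Such an arrangement can be described in two stages: arrange the sizes uniformly; then, independently for each $r$, arrange the patterns of size $r$ uniformly among the positions of size $r$.

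Line~\ref{l:col} performs the first stage for the elements of $U$. Given $\mathcal P$, it is independent of the placeholders. Condition further on its outcome and on $(|P_1|,\dots,|P_s|)$. The patterns of each size are still uniformly arranged among their placeholders, independently for different sizes. Both colour sequences in Line~\ref{l:m1} are now fixed. By Lemma~\ref{lem:match}, that line therefore defines, for each $r>0$, a fixed bijection between the elements of colour $r$ and the placeholders of size $r$. Fixed bijections preserve independent uniform arrangements, so the second stage is also correct.
\end{proof}

\begin{lemma}\label{lem:cost}
The nodes passed to $\osplit$ by Algorithm~\ref{alg:swo} have total length $O(B\Phi)$.
\end{lemma}
\begin{proof}
Call these nodes \emph{active}. Let $J_i$ be $I_i$ together with the gap before it. Then $|J_i|\le2w_i$, and the $J_i$ tile a prefix of the line. An active node that extends beyond this prefix contains its last position. There is at most one such node per depth, and their lengths sum to at most $2R$.

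It remains to bound, for each $i$, the sum of $|v\cap J_i|$ over active nodes $v$. At most $1+\log(R/w_i)/h$ of the depths used by the algorithm have nodes longer than $w_i$. Each of these depths contributes at most $2w_i$.

Now let $v$ have length at most $w_i$. If it meets $I_i$, it is contained in $I_i$ and is not active. If it lies within the gap, it is not active either. So if $v$ is active and meets $J_i$, it contains the first position of $J_i$. There is at most one such node per depth, and their lengths sum to at most $2w_i$.

The total is at most $2R+\sum_i2w_i\bigl(2+\log(R/w_i)/h\bigr)$. This is $O(B\Phi)$, because $m_i\le w_i\le2m_i$, $R\le n$ and $h=\Theta(\log b)$.
\end{proof}

\section{Details of Oblivious Matching (Lemma~\ref{lem:match})}
\label{app:match}

We call the entries of $\tau$ \emph{targets}. All array lengths below are multiples of $B$.

\textbf{Compaction with blocks.}
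We recall the reduction to compacting whole blocks~\cite{goodrich,tv}. Load the first block into a buffer. Each time another block is read, the buffer has $2B$ items, so $B$ of them have the same mark; write those out as a block. Keep the last $B$ items in the buffer. Compact the written blocks with the algorithm of~\cite{optorama}, treating each block as one item. Finally, scan the result. After each read, write out $B$ buffered items, preferring marked ones, and empty the buffer at the end. Within each block, put marked items first. This compacts $s$ items with a fixed trace, $O(s/B)$ accesses, $O(s)$ time and $O(B)$ private slots.

\textbf{Undoing a compaction.}
The inverse permutation can be applied to new contents at the same cost. During the compaction, log after every access how the $O(B)$ private slots have been rearranged, padding each log entry to a fixed number of blocks. To undo it, put the new items in the output positions, regard all other slots as empty, and replay the log backwards. A step that copied slot $\alpha$ to slot $\beta$ is reversed by moving the item in $\beta$, if there is one, to $\alpha$. The routes of two items never collide, since each slot held one item at a time in the forward run. Each reversed access reads and rewrites its block, so the trace is fixed.

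\textbf{Slow matching.}
Process the colours one at a time. For colour $c$, call a position a \emph{surplus} if its item has colour $c$ but its target does not. Call it a \emph{deficit} if its target is $c$ but its item has another colour. There are equally many of each, say $z$.

Make two copies of the array. Compact the surpluses in the first and the deficits in the second. In a full scan, exchange the first $z$ items of the two copies. Undo both compactions, and update the array from the first copy at the surpluses and from the second at the deficits. Now colour $c$ is placed correctly, and its positions are never changed again. The cost over all colours is $O(Ks/B)$ accesses and $O(Ks)$ time.

\textbf{Expanders.}
The Margulis--Gabber--Galil graph is given by eight explicit affine permutations of $\mathbb Z_r^2$, for any $r\ge1$. Averaging over them multiplies the $L_2$ norm of a function of mean zero by at most $5\sqrt2/8$~\cite[Theorem~8.2]{hlw}. Take all compositions of $\Theta(\log K)$ of these permutations. This gives $\Delta=K^{O(1)}$ permutations $g_1,\dots,g_\Delta$, each computable in $O(\log K)$ time, such that every $f:\mathbb Z_r^2\to[0,1]$ with mean $\mu$ satisfies
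\begin{equation}\label{eq:exp}
\E_y\Bigl|\frac1\Delta\sum_{j=1}^\Delta f(g_j(y))-\mu\Bigr|\le K^{-2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Add one colour for padding, and let $K$ denote the new number of colours. Put $D=K^2\Delta$. If $s\le DB$, solve the problem in private memory by counting sort. Otherwise pad both arrays with the new colour to length $r^2DB$, where $r=\lceil\sqrt{s/(DB)}\rceil$. This multiplies the length by at most four, and we call the new length $s$.

\emph{Balancing.} Divide $U$ into groups of $D$ blocks, indexed by $\mathbb Z_r^2$. Sort each group by colour in private memory. For $j\in[\Delta]$, let \emph{bundle $j$} of a group consist of its $K^2$ blocks whose index is $j$ modulo $\Delta$. Form a new group $y$ by taking bundle $j$ of group $g_j(y)$, for every $j$. Each $g_j$ is a permutation, so this is a fixed permutation of the blocks.

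Fix a colour with overall frequency $\mu$. Let $f(x)$ be its frequency in old group $x$, and $f'(y)$ its frequency in new group $y$. After sorting, the colour occupies an interval of $f(x)DB$ slots in group $x$. A bundle has $B$ slots in every $\Delta B$ consecutive slots, so it holds $f(x)K^2B$ items of the colour, up to an error of $B$. Thus $f'(y)$ is within $K^{-2}$ of $\frac1\Delta\sum_jf(g_j(y))$. By~\eqref{eq:exp},
\[
\E_y|f'(y)-\mu|\le2K^{-2}.
\]
Tag each target with its original position, and balance $\tau$ in the same way. The two arrays have the same overall frequencies. So the $\ell_1$ distance between their frequency vectors in group $y$ is at most $4/K$ on average over $y$.

\emph{Pairing.} Load group $y$ of both arrays. Pair as many items as possible with targets of the same colour, and pair the rest in order of position. The fraction of mismatched pairs in the group is half the $\ell_1$ distance. Hence at most $2s/K$ pairs are mismatched in total, on every input.

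\emph{Repair.} Compact the mismatched pairs to the front, and take the first $\lceil2s/(KB)\rceil$ blocks. All pairs outside this prefix are matched, so the items and targets inside it have the same multiset of colours. Apply slow matching to the prefix, moving only the items. Since $s\ge KB$, this costs $O(s/B)$ accesses and $O(s)$ time. Every target now has an item of its colour.

Finally, return the targets to their original positions, carrying their items with them. To do so, undo the compaction, invert the fixed permutation of blocks, and reorder each group by the position tags. The padding items end in the padding positions and are removed.

Every step has a fixed trace, and its decisions depend only on the two colour sequences. The total cost is $O(s/B)$ accesses, $O(s\log K)$ time, $O(s)$ external slots and $O(DB)=K^{O(1)}B$ private slots.
\end{proof}

\section{Details of Oblivious $\poisson$ Sampling (\S\ref{sec:poi}, \S\ref{sec:lb})}
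\label{app:poi}

\begin{proof}[Proof of Theorem~\ref{thm:poi}]
Condition on all the sizes $z_i$, which fixes the layout of every round. Since $z_i\le R$, we have $w_i\le R$, so every interval is a node in some round. By Lemmas~\ref{lem:tree} and~\ref{lem:sim}, the output samples are independent uniform $z_i$-subsets of the padded dataset. Without the conditioning, they are independent $\poisson$ samples of it. Ignoring the dummies leaves independent $\poisson$ samples of $\cd$.

A round writes a table of fixed length, calls $\osplit$ on every node at the depths $0,h,2h,\dots$ less than $H$, and scans the array. Its trace is therefore fixed. Since $2^H=R/u\le2/\gamma$, it makes $O\bigl(\frac RB(1+H/h)\bigr)=O\bigl(\frac nB(1+\log_b\frac1\gamma)\bigr)$ accesses.

As $w_i\le u+2z_i$, the first $k$ intervals end by position $2ku+4Z$, where $Z=\sum_{i\le k}z_i$ is binomial with mean at most $2k\gamma n$. The Chernoff bound gives $\Pr[Z\ge t]\le(e\,\E Z/t)^t\le2^{-t}$ for $t\ge6\,\E Z$. Take $t=12k\gamma n+n$. Except with probability $2^{-n}$, the first $k$ intervals end by position $(52k\gamma+4)n$. Each round has length at least $n$, and the claim follows.
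\end{proof}

\textbf{The $\poisson$ case of Theorem~\ref{thm:lb}.}
Let $m=\gamma n\ge1$. The sizes $m_i$ are independent $\Binom(n,\gamma)$ variables. It suffices to show that, with probability at least $3/4$,
\[
N>0\quad\text{and}\quad B\Phi=\Omega\bigl(km(1+\log_b(1/\gamma))\bigr).
\]
Then this event and the event of Theorem~\ref{thm:lb} hold together with probability at least $1/4$.

Let $m_i'=m_i$ if $m_i\le4m$, and $m_i'=0$ otherwise. From $\E m_i^2\le m^2+m\le2m^2$ we get $\E m_i'\ge m-\E m_i^2/(4m)\ge m/2$ and $\operatorname{Var}m_i'\le2m^2$. By Chebyshev's inequality, $\sum_im_i'\ge km/4$ except with probability $32/k$. In that case
\[
B\Phi\ge\frac{km}{4}\Bigl(1+\max\Bigl\{0,\log_b\frac1{4\gamma}\Bigr\}\Bigr),
\]
which settles $k\ge128$. If $k<128$, then $1/\gamma<128$ and $km<128n$, so $B\Phi\ge n$ is enough. Moreover $\Pr[N=0]\le e^{-k\gamma n}\le e^{-n}\le1/4$. \qed

\end{document}
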